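\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage,hyperref}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Sn}{{\mathcal S}^n}
\newcommand{\KK}{{\mathcal K}}
\newcommand{\GG}{{\mathcal G}}
\newcommand{\VV}{{\mathcal V}}
\newcommand{\EE}{{\mathcal E}}
\newcommand{\FF}{{\mathcal F}}
\newcommand{\CC}{{\mathcal C}}
\newcommand{\TT}{{\mathcal T}}
\newcommand{\RR}{{\mathcal R}}
\newcommand{\cA}{{\mathcal A}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\face}{face}
\DeclareMathOperator{\trace}{trace}
\newcommand{\bpr}{\noindent{\bf Proof.}\hspace{1em}}
\newcommand{\epr}{\hfill\rule[-1pt]{8pt}{8pt}\par\medskip}

\begin{document}
\title{Clique Reductions, Minimal Faces,\\ and Generic Sensor Networks}
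\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\tableofcontents

\begin{abstract}
\noindent
Each clique of a sensor network confines the semidefinite relaxation of
the localization problem to a face of the semidefinite cone. For chordal
graphs, these faces are known to intersect in the minimal face, so that
the reduced problem satisfies the Slater condition. We characterize
\emph{all} graphs for which this happens for almost every placement of
the sensors in the plane. The criterion is the equality of two graph
parameters, both computable in polynomial time. Their difference is
exactly the largest number of dimensions that the clique reduction can
miss on generic data.

The main tool, which holds in every dimension, produces positive
semidefinite exposing matrices from \emph{virtual cliques}. It extends
the criterion to $\R^r$ for a class that contains the chordal graphs,
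the globally rigid graphs, and the graphs of treewidth at most $r+1$.
We also show that if ``almost every placement'' is replaced by ``every
placement in general position'', then detecting failure is hard for the
existential theory of the reals.
\end{abstract}

\section{Introduction}

In sensor network localization, {\bf SNL}, one looks for $n$ points in
$\R^r$, given their distances along the edges of a graph $\GG$. Ding,
Krislock, Qian and Wolkowicz \cite{DKQW} showed that a large clique of
$\GG$, whether of anchors or of sensors, destroys strict feasibility of
the semidefinite programming, {\bf SDP}, relaxation. Their clique lemma
replaces the rows belonging to the clique by at most $r+1$ rows. The aim
is to reach the minimal face and so regain the Slater condition.

This aim is not always met. Drusvyatskiy, Pataki and Wolkowicz
\cite{DPW} proved that it is met when $\GG$ is chordal and all cliques
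are used. For arbitrary data in the plane no larger class of graphs will
do, but the counterexamples use coincident or collinear sensors. They
say nothing about sensors drawn from a continuous distribution.

We settle the question for such data in the plane. Let $\lambda$ be the
largest size of a family of $4$-cliques in which any $k\ge1$ members
cover at least $k+3$ nodes. Let $\sigma=\sum(|C|-3)$, where $C$ runs over
the pieces of an explicit decomposition of $\GG$. For generic data the
reduced matrix variable has order $n-1-\lambda$. We prove that the
minimal face has order at least $n-1-\sigma$, with equality on a set of
configurations of positive measure. Hence
\begin{quote}
\emph{the clique reduction restores the Slater condition for almost all
planar configurations if and only if $\lambda=\sigma$.}
\end{quote}

\subsection{Related Work}

Krislock and Wolkowicz \cite{KW} extended the reduction of \cite{DKQW}
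to overlapping cliques. Tanigawa \cite{Tan} showed that one facial
reduction step suffices for all semidefinite completion problems on a
graph exactly when the graph is chordal.

Two results on generic data are closest to ours. Bernstein et al.\
\cite{BDG} showed that, in the plane, the \emph{unreduced} problem is
strictly feasible for almost all data exactly when the edges are
independent in the rigidity matroid. This is the case $\lambda=0$ of our
criterion. Connelly, Gortler and Theran \cite{CGT} showed that a
generically globally rigid graph has a generic placement with a positive
semidefinite stress of rank $n-r-1$. This is the case of a single virtual
clique in Theorem \ref{thm:psd}. As in \cite{CGT}, our proof is based on
the node-by-node construction of orthogonal representations due to
Lov\'asz, Saks and Schrijver \cite{LSS}.

The common kernel of the stress matrices was introduced by Gortler,
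Healy and Thurston \cite{GHT}, and Lemma \ref{lem:slater} is a relative
of their analysis of the Gauss map. Splitting a planar rigidity problem
along separating pairs is standard \cite{JJ,JJS}. For its relation to the
common kernel and to globally linked pairs, see \cite{Gar,JT}; we claim
no novelty for the decomposition itself. The count that defines
$\lambda$ is Whiteley's \cite{Whi}.

\subsection{Outline}

Section \ref{sec:form} formulates the problem, and Section
\ref{sec:geom} collects background on stresses. Sections \ref{sec:main}
and \ref{sec:hard} contain the contributions:
\begin{quote}
(i) a lower bound on the minimal face, for every graph and dimension
(Lemma \ref{lem:slater}); (ii) exposing matrices from virtual cliques
(Theorem \ref{thm:psd}); (iii) the main result, a characterization of
exactness (Theorem \ref{thm:main}); and (iv) hardness for data in general
position (Theorem \ref{thm:hard}).
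\end{quote}
Section \ref{sec:concl} states what remains open.

\section{SNL Problem Formulation}\label{sec:form}

Let $\GG=(\VV,\EE)$ with $\VV=\{1,\dots,n\}$. As in \cite{DKQW}, the
anchors are treated as ordinary nodes that form a clique. The true
positions $p^1,\dots,p^n\in\R^r$ are the rows of $P$. We write $e$ for the
vector of ones, $\hat P=(P\;\,e)$, $\RR(\cdot)$ for the range, $\Sn$ for
the real symmetric matrices, and $\KK(Y)_{ij}=Y_{ii}+Y_{jj}-2Y_{ij}$. A
\emph{nonedge} is a pair of distinct nonadjacent nodes. The feasible set
of the relaxation is
\begin{equation}\label{eq:feas}
\FF(P)=\left\{Y\succeq0:\ Ye=0,\ \ \KK(Y)_{ij}=\|p^i-p^j\|^2\ \ \forall
ij\in\EE\right\}.
\end{equation}
A subspace $S\subseteq\R^n$ containing $e$ determines the face
\[
\face(S)=\{Y\succeq0:\ \RR(Y)\subseteq S\cap e^\perp\},
\]
a semidefinite cone of \emph{order} $\dim S-1$. Let $M(P)$ be spanned by
$e$ and the ranges of all $Y\in\FF(P)$. Then $\face(M(P))$ is the
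\emph{minimal face}, and $\RR(\hat P)\subseteq M(P)$. Upper and lower
distance bounds that hold strictly at $P$ do not change this face, so we
omit them.

For $C\subseteq\VV$ and a family $\CC$ of such sets, put
\[
R_C(P)=\{z\in\R^n:\ \hat P^Tz=0,\ z_i=0\ \ \forall i\notin C\},\qquad
L_\CC(P)=\Big(\sum_{C\in\CC}R_C(P)\Big)^{\perp}.
\]
Thus $f\in L_\CC(P)$ means that, on each $C\in\CC$, $f_i$ is an affine
function of $p^i$. We write $L(P)$ when $\CC$ consists of all cliques of
$\GG$. The \emph{clique reduction} \cite{DKQW,KW,DPW} restricts
\eqref{eq:feas} to $\face(L(P))$. We call it \emph{exact at $P$} if
$L(P)=M(P)$, that is, if the reduced problem satisfies the Slater
condition.

We say that $P$ is in \emph{general position} if any $r+1$ or fewer rows
of $\hat P$ are independent. An array is \emph{generic} if its entries
are algebraically independent over $\Q$. Almost every $P$ is generic.

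\begin{rem}\label{rem:generic}
A homogeneous linear system with coefficients in $\Q[P]$ has its maximum
rank at, and therefore near, every generic $P$. So its solution space
varies smoothly there. Suppose that a matrix depends linearly on the
solution, with rational coefficients. Its largest rank is then the same
for all generic $P$. Since generic points are dense, this rank is not
exceeded near a generic $P$.
\end{rem}

\section{Distance Geometry and Stresses}\label{sec:geom}

\subsection{Stress Matrices}

A \emph{stress} of $\GG$ at $P$ is a matrix $\Omega\in\Sn$ that vanishes
on the nonedges and satisfies $\Omega\hat P=0$. An edge $ij$ is
\emph{stressed} if, for generic $P$, some stress has $\Omega_{ij}\neq0$.
Let $N(P)$ be the intersection of the kernels of all stresses at $P$.

If $\Omega\in\Sn$ and $\Omega e=0$, then
\begin{equation}\label{eq:energy}
\trace\Omega Y=-\sum_{i<j}\Omega_{ij}\KK(Y)_{ij}.
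\end{equation}
For a stress $\Omega$ and $Y\in\FF(P)$, this gives $\trace\Omega
Y=\trace\Omega PP^T=0$. Therefore
\begin{equation}\label{eq:expose}
M(P)\subseteq\ker\Omega\quad\text{for every stress }\Omega\succeq0.
\end{equation}
If $C$ is a clique and $z\in R_C(P)$, then $zz^T$ is such a stress. This
recovers the inclusion $M(P)\subseteq L(P)$ on which the reduction rests.

A graph is \emph{globally rigid} in $\R^r$ if, for generic $P$, every
configuration in $\R^r$ with the same edge lengths is congruent to $P$.
We use the following published results.

\begin{thm}\label{thm:known}
Let $\GG$ have $n\ge r+2$ nodes.
\begin{enumerate}
\item \emph{(\cite{GHT})} If $\GG$ is globally rigid in $\R^r$, then it
has a stress of rank $n-r-1$ at every generic $P$.
\item \emph{(\cite{JJ,Con})} If $r\le2$, $\GG$ is $(r+1)$-connected, and
every edge is stressed, then $\GG$ is globally rigid in $\R^r$.
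\end{enumerate}
\end{thm}
Item 2 is classical for $r=1$. For $r=2$ it combines Lemma 3.1 and
Theorems 3.2 and 7.1 of \cite{JJ}. The stressed edges are those that lie
in a circuit of the rigidity matroid. For $r\le 2$ they can be found in
polynomial time, see e.g.\ \cite{JH}.

\subsection{Counting and Splitting}

Call a family $\TT$ of $(r+2)$-subsets of $\VV$ \emph{sparse} if any
$k\ge1$ of its members cover at least $k+r+1$ nodes. Let $\lambda(\GG)$
be the largest size of a sparse family of $(r+2)$-cliques. The next lemma
follows from \cite{Whi}. We give a direct argument, since it also yields
an algorithm.

\begin{lem}\label{lem:count}
For generic $P$, $\dim L(P)=n-\lambda(\GG)$. For fixed $r$,
$\lambda(\GG)$ is computable in polynomial time.
\end{lem}
\bpr
Let $P$ be in general position. For $|T|=r+2$, the space $R_T(P)$ is
spanned by one vector $z_T(P)$, whose entries are signed minors of
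$\hat P$. The $z_T$ with $T\subseteq C$ span $R_C(P)$. So it suffices to
show that the $z_T$, $T\in\TT$, are generically independent if and only
if $\TT$ is sparse. Sparsity is necessary because
$\dim R_C(P)=|C|-r-1$ for $|C|>r$.

Conversely, let $\TT$ be sparse. Let $A$ have one row for each $T\in\TT$,
with generic entries on $T$ and zeros elsewhere. By Hall's theorem, $A$
still has rank $|\TT|$ after any $r+1$ columns are deleted. Hence
$\ker A$ projects onto any $r+1$ coordinates. We can therefore choose an
$n\times(r+1)$ matrix $X$ with $AX=0$, with all maximal minors nonzero,
and with no zero in its last column. Write $X=D\hat P_0$ with $D$
diagonal. The rows of $AD$ are independent multiples of the vectors
$z_T(P_0)$. So the $z_T$ are independent at $P_0$, and hence at every
generic $P$.

It follows that the sparse families form a matroid, so the greedy method
computes $\lambda(\GG)$. Sparsity is tested by one bipartite matching
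problem for each set of $r+1$ deleted nodes.
\epr

\begin{lem}\label{lem:split}
Let $P$ be in general position, and let $\VV=V_1\cup V_2$, where
$S=V_1\cap V_2$ has at most $r+1$ nodes. Then
$R_{V_1}(P)\cap R_{V_2}(P)=\{0\}$. Suppose that $\Omega\in\Sn$ satisfies
$\Omega\hat P=0$ and vanishes on $(V_1\setminus S)\times(V_2\setminus
S)$. Then $\Omega=\Omega_1+\Omega_2$, where $\Omega_k\in\Sn$,
$\RR(\Omega_k)\subseteq R_{V_k}(P)$, and $\Omega_k$ agrees with $\Omega$
on $(V_k\times V_k)\setminus(S\times S)$.
\end{lem}
\bpr
The submatrix $\hat P_S$ has independent rows. This gives the first
claim, and a matrix $J$ with $\hat P_SJ=I$. Let $U=V_1\setminus S$ and
$F=-\Omega_{SU}\hat P_U$. Since $\Omega_{UU}\hat P_U+\Omega_{US}\hat
P_S=0$, the matrix
\[
H:=\hat P_S^TF=\hat P_U^T\Omega_{UU}\hat P_U
\]
is symmetric. Thus $H=F^T\hat P_S$, and $Z=J^THJ$ satisfies
$Z\hat P_S=J^TH=F$. Let $\Omega_1$ agree with $\Omega$ in the rows and
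columns of $U$, equal $Z$ on $S\times S$, and vanish elsewhere. Then
$\Omega_1\hat P=0$, and we take $\Omega_2=\Omega-\Omega_1$.
\epr

\section{Minimal Faces based on Virtual Cliques}\label{sec:main}

\subsection{A Face that is Always Strictly Feasible}

We first bound the minimal face from below.

\begin{lem}\label{lem:slater}
For every graph, every $r$, and every generic $P$, some $Y\in\FF(P)$ has
range $N(P)\cap e^\perp$. Consequently
\begin{equation}\label{eq:sandwich}
N(P)\subseteq M(P)\subseteq L(P).
\end{equation}
\end{lem}
\bpr
Write $N=N(P)$. The centered Gram matrix of $P$ lies in
$\FF(P)\cap\face(N)$. Suppose that $\FF(P)$ misses the relative interior
of $\face(N)$. By separation, there is a linear combination $\Psi$ of the
matrices $(e_i-e_j)(e_i-e_j)^T$, $ij\in\EE$, whose quadratic form is
positive semidefinite and nonzero on $N$, and which satisfies
$\trace P^T\Psi P=0$. The columns of $P$ lie in $N$, so $f^T\Psi P=0$ for
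all $f\in N$.

The stresses of maximum rank are dense among all stresses. So they
include a basis $\Omega_1,\dots,\Omega_m$ of the space of stresses. The
ranges of these matrices span $N^\perp$, and hence
\[
\Psi P=\sum_k\Omega_kH_k\quad\text{for some }H_k\in\R^{n\times r}.
\]
By Remark \ref{rem:generic}, for small $t$ there is a smooth curve
$\Omega_k(t)$ of stresses at $P+tH_k$, of constant rank, with
$\Omega_k(0)=\Omega_k$. Let $\dot\Omega_k$ be its derivative at $0$. It
vanishes on the nonedges, and
\[
\dot\Omega_ke=0,\qquad\dot\Omega_kP=-\Omega_kH_k.
\]
Therefore $\Psi+\sum_k\dot\Omega_k$ is a stress at $P$, and so it
annihilates $N$.

Let $f\in N$. Since the rank is constant, $f$ extends to a smooth curve
$f(t)\in\ker\Omega_k(t)$. Differentiating $f^T\Omega_k(t)f(t)=0$ gives
$f^T\dot\Omega_kf=0$. We conclude that $f^T\Psi f=0$ for all $f\in N$, a
contradiction.
\epr

\subsection{Exposing Matrices from Virtual Cliques}

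To attain the lower bound in \eqref{eq:sandwich}, we need positive
semidefinite stresses. We build them from sets of nodes that need not
contain any edges.

\begin{defn}\label{def:virtual}
Let $\CC$ be a family of subsets of $\VV$, each with at least $r+2$
nodes. Put $c_C=|C|-r-1$ and $\sigma(\CC)=\sum_{C\in\CC}c_C$. We call
$\CC$ a \emph{system of virtual cliques} if, for generic $P$, some stress
of $\GG$ of rank $\sigma(\CC)$ has the form
\begin{equation}\label{eq:decomp}
\Omega=\sum_{C\in\CC}\Omega_C,\qquad\Omega_C\in\Sn,\quad
\RR(\Omega_C)\subseteq R_C(P).
\end{equation}
The system is \emph{complete} if, for generic $P$, every stress has the
form \eqref{eq:decomp}.
\end{defn}

The terms $\Omega_C$ may be indefinite. They may also be nonzero on
nonedges, provided these entries cancel in the sum. For a complete system
and generic $P$,
\begin{equation}\label{eq:complete}
N(P)=L_\CC(P),\qquad\dim N(P)=n-\sigma(\CC).
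\end{equation}
So $\sigma(\CC)$ does not depend on the choice of a complete system, and
we denote it by $\sigma(\GG)$.

\begin{thm}\label{thm:psd}
Let $r\ge1$, and let $\CC$ be a system of virtual cliques of $\GG$. Then,
for all $P$ in a nonempty open set, $\GG$ has a stress $\Omega\succeq0$
with $\ker\Omega=L_\CC(P)$.
\end{thm}
\bpr
Write $\sigma=\sigma(\CC)$; we may assume $\sigma>0$. Let $\cA$ be the
space of complex $\sigma\times n$ matrices that have, for each $C\in\CC$,
a block $A_C$ of $c_C$ rows supported on the columns in $C$. Then
\[
\dim\cA=\sum_Cc_C|C|=\sum_Cc_C^2+(r+1)\sigma.
\]
Column $a_j$ of $A\in\cA$ is supported on the set $I_j$ of rows in the
blocks with $j\in C$. Let $B_j(A)$ be the matrix whose rows are the
restrictions of $a_i^T$ to $I_j$, for the nonedges $ij$ with $i<j$. It
depends only on $a_1,\dots,a_{j-1}$. The matrix $A^TA$, formed without
conjugation, vanishes on the nonedges if and only if
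\begin{equation}\label{eq:orth}
B_j(A)\,a_j|_{I_j}=0,\qquad j=1,\dots,n.
\end{equation}
Let $\rho_j$ be the maximum rank of $B_j$ over all of $\cA$.

\emph{Step 1: a complex solution.} Take a generic $P$ and a stress
\eqref{eq:decomp} of rank $\sigma$. Each $\Omega_C$ has rank $c_C$, and
the ranges are independent. The spectral decomposition, with imaginary
square roots where needed, gives $\Omega_C=A_C^TA_C$. The resulting
$A\in\cA$ has rank $\sigma$ and satisfies $A\hat P=0$. Let $D$ be
diagonal, with diagonal entries algebraically independent over $\Q(P)$.
Put $A^0=AD^{-1}$ and $X^0=D\hat P$. Then $A^0$ satisfies
\eqref{eq:orth}, $A^0X^0=0$, and $X^0$ is generic.

\emph{Step 2: $\rank B_j(A^0)=\rho_j$ for every $j$.} Let $W$ be block
diagonal, with blocks of orders $c_C$ whose entries are algebraically
independent over $\Q(A^0,X^0)$. Put $A^1=WA^0\in\cA$. Since $A^0$ has
full row rank, $W$ is a rational function of $A^0$ and $A^1$. Hence
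$\Q(A^1,X^0)$ has transcendence degree at least
$n(r+1)+\sum_Cc_C^2$ over $\Q$. Its transcendence degree over $\Q(A^1)$
is at most $(n-\sigma)(r+1)$, because $A^1X^0=0$ and $\rank A^1=\sigma$.
So $\Q(A^1)$ has transcendence degree at least $\dim\cA$, and $A^1$ is a
generic point of $\cA$. Therefore $\rank B_j(A^1)=\rho_j$. As $I_j$ is a
union of blocks, $B_j(A^1)$ and $B_j(A^0)$ differ by an invertible
factor.

\emph{Step 3: a real solution.} For each $j$, choose a nonsingular
$\rho_j\times\rho_j$ submatrix of $B_j(A^0)$. For $j=1,\dots,n$ in turn,
use Cramer's rule to solve the corresponding $\rho_j$ equations of
\eqref{eq:orth} for the corresponding entries of $a_j$. The other entries
of $a_j|_{I_j}$ are free parameters. The remaining equations of
\eqref{eq:orth} then hold as well, because the rank of $B_j$ cannot
exceed $\rho_j$. Next, choose a nonsingular $\sigma\times\sigma$
submatrix of $A^0$, and solve $AX=0$ for the corresponding $\sigma$ rows
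of $X$. The other rows are free parameters.

We obtain a rational map $x\mapsto(A(x),X(x))$ with coefficients in $\Q$.
At some complex $x^0$, all the chosen minors are nonzero and the value is
$(A^0,X^0)$. Since $X^0$ is generic, the entries of $X(x)$ are
algebraically independent rational functions over $\Q$. Now let $x$ be
\emph{real} and generic. The chosen minors are nonzero at $x$. So
$A=A(x)$ is real, has rank $\sigma$, and satisfies \eqref{eq:orth}, while
$X=X(x)$ is real and generic and $AX=0$.

Write $X=D_1\hat P_1$ with $D_1$ diagonal. Then $P_1$ is generic. The
matrices $\Omega_C=D_1A_C^TA_CD_1$ are positive semidefinite with range
$R_C(P_1)$, and their sum is a stress at $P_1$.

\emph{Step 4: an open set.} The tuples $(\Omega_C)$ for which
\eqref{eq:decomp} is a stress form the solution space of a linear system.
By Remark \ref{rem:generic}, our tuple extends continuously to all $P$
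near $P_1$. Each $\Omega_C$ keeps $c_C$ positive eigenvalues, and its
range lies in the $c_C$-dimensional space $R_C(P)$. So it stays positive
semidefinite with range $R_C(P)$, and the sum has kernel $L_\CC(P)$.
\epr

\subsection{Finding Complete Systems}

For $r\le2$, define a family $\CC(\GG)$ by the following recursion.
\begin{enumerate}
\item If $\GG$ has at most $r+1$ nodes, return the empty family.
\item Delete the edges that are not stressed. If the remaining graph is
$(r+1)$-connected, return $\{\VV\}$.
\item Otherwise write $\VV=V_1\cup V_2$ with both $V_k\ne\VV$, so that
$S=V_1\cap V_2$ has at most $r$ nodes and no remaining edge joins
$V_1\setminus S$ to $V_2\setminus S$. Let $\GG_k$ be the subgraph of the
remaining graph induced by $V_k$.
\item If $S=\{a,b\}$ is a nonedge of the remaining graph, and $ab$ is
stressed in both $\GG_1+ab$ and $\GG_2+ab$, add $ab$ to both graphs.
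\item Return $\CC(\GG_1)\cup\CC(\GG_2)$.
\end{enumerate}

\begin{lem}\label{lem:plane}
Let $r\le2$. For every graph, $\CC(\GG)$ is a complete system, and it is
computed in polynomial time.
\end{lem}
\bpr
We use induction on $n$, with $P$ generic. In Step 1 the only stress is
zero. The deletion in Step 2 does not change the stresses, and
$\{\VV\}$ is complete by Theorem \ref{thm:known} if it is returned.

Otherwise, Lemma \ref{lem:split} writes each stress as
$\Omega_1+\Omega_2$. We claim that $\Omega_k$ is a stress of $\GG_k$.
This needs an argument only when $S=\{a,b\}$ is a nonedge that was not
added. In that case $(\Omega_1)_{ab}=-(\Omega_2)_{ab}$. One of these
numbers is zero, since $ab$ is not stressed on one side, and so both
are. By induction, every stress has the form \eqref{eq:decomp}.

Conversely, take stresses $\Omega_k$ of $\GG_k$ of rank $\sigma(\GG_k)$.
If $ab$ was added, a small perturbation makes both $ab$ entries nonzero,
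and we scale $\Omega_2$ so that they cancel. Then $\Omega_1+\Omega_2$ is
a stress of $\GG$. Its rank is $\sigma(\GG_1)+\sigma(\GG_2)$, since the
two ranges are independent.

Finally, $|V_1|+|V_2|\le n+r$ and $|V_k|<n$. By induction, Step 3 is
executed at most $\max\{0,n-r-1\}$ times.
\epr

\begin{lem}\label{lem:tree}
Let $r\ge1$. Suppose that $\GG$ has a tree decomposition in which
adjacent bags share at most $r+1$ nodes, and each bag either has at most
$r+2$ nodes or induces a globally rigid graph. Then some of the bags form
a complete system.
\end{lem}
\bpr
Let $P$ be generic. Remove leaf bags one at a time, applying Lemma
\ref{lem:split}. This shows that the spaces $R_B(P)$ of the bags are
independent, and that each stress is a sum $\sum_B\Omega_B$ with
$\RR(\Omega_B)\subseteq R_B(P)$. By independence, $\Omega_B$ is a linear
function of $\Omega$. Let $\CC$ consist of the bags for which this
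function is not zero. For each $B\in\CC$, some stress has
$\rank\Omega_B=c_B$. This is clear if $|B|=r+2$, and it follows from
Theorem \ref{thm:known} for larger bags. Almost every stress attains all
these ranks at once, and then has rank $\sigma(\CC)$.
\epr

Lemma \ref{lem:tree} covers the globally rigid graphs and the graphs of
treewidth at most $r+1$. It also covers the chordal graphs: in a clique
tree, merge adjacent bags that share more than $r+1$ nodes.

\subsection{Exactness of the Clique Reduction}

We can now prove the main result.

\begin{thm}\label{thm:main}
Let $r\le2$ and let $\GG$ be any graph. More generally, let $r\ge1$ and
let $\GG$ have a complete system, as in Lemma \ref{lem:tree}. Write
$\lambda=\lambda(\GG)$ and $\sigma=\sigma(\GG)$.
\begin{enumerate}
\item For every generic $P$, the clique reduction gives a face of order
$n-1-\lambda$, and the minimal face has order at least $n-1-\sigma$.
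\item For every generic $P$ in some nonempty open set, the minimal face
has order exactly $n-1-\sigma$.
\item The following are equivalent:
\begin{enumerate}
\item the clique reduction is exact at almost every $P$;
\item the clique reduction is exact at every generic $P$;
\item $\lambda=\sigma$.
\end{enumerate}
\item For $r\le2$, both $\lambda$ and $\sigma$ are computable from $\GG$
in deterministic polynomial time.
\end{enumerate}
\end{thm}
\bpr
Let $\CC$ be a complete system; for $r\le2$ it exists by Lemma
\ref{lem:plane}. Item 1 follows from Lemma \ref{lem:count},
\eqref{eq:sandwich} and \eqref{eq:complete}. For generic $P$ in the open
set of Theorem \ref{thm:psd}, \eqref{eq:expose} gives
$M(P)\subseteq L_\CC(P)=N(P)$. This proves Item 2.

By Item 1, (c) implies (b), and (b) clearly implies (a). The
configurations in Item 2 have positive measure. So under (a) the
reduction is exact at one of them, which gives (c). Item 4 follows from
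Lemmas \ref{lem:count} and \ref{lem:plane}.
\epr

For example, let $r=2$ and arrange $k\ge4$ cliques, each with at least
four nodes, in a ring. Suppose that only consecutive cliques meet. If
they meet in one node, the recursion can split off one clique and then
returns the $k$ cliques. Every stress is thus a sum of stresses of
cliques, so $N(P)=L(P)$. The reduction is exact for generic data,
although the graph is not chordal. If they meet in two nodes, the graph
is $3$-connected and every edge is stressed. Then $\sigma=n-3$, while
$\lambda\le\sum_C(|C|-3)=n-k$. On a set of positive measure, the
reduction misses at least $k-3$ dimensions.

\begin{rem}
The theorem also applies to refinements of the reduction. Suppose that a
procedure returns a subspace containing $M(P)$, whose dimension is the
same for all generic $P$. By Items 1 and 2, it finds the minimal face for
almost all data if and only if this dimension is $n-\sigma$.
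\end{rem}

The cliques in \cite{DKQW} are disjoint. When the edges between them are
disjoint as well, there is a simple count in every dimension.

\begin{cor}\label{cor:bars}
Let $r\ge1$ and $d=\binom{r+1}{2}$. Suppose that $\VV$ is partitioned
into cliques, that the other edges, called \emph{bars}, are pairwise
disjoint, and that each part has at least $r+1$ nodes on no bar. Then the
reduction is exact at almost every $P$ if and only if any $k\ge1$ parts
are joined by at most $d(k-1)$ bars.
\end{cor}
\bpr
Tay's theorem \cite{Tay} states that no bar is stressed when the count
holds. Then every stress is a sum of stresses of the parts. So
$L(P)\subseteq N(P)$ for generic $P$, and \eqref{eq:sandwich} applies.

If the count fails, take a minimal violating set of bars. It has
$d(k-1)+1$ bars on $k\ge2$ parts, with union $C$. By the Nash-Williams
theorem, after any one bar is deleted, the multigraph on these parts is
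a union of $d$ edge-disjoint spanning trees. By the theorem of Connelly,
Jord\'an and Whiteley \cite{CJW}, this condition implies that $C$ induces
a globally rigid graph. Hence $\{C\}$ is a system of virtual cliques. By
Theorem \ref{thm:psd}, on an open set every $f\in M(P)$ is affine on $C$.
For generic $P$, the indicator vector of one of the $k$ parts lies in
$L(P)$ and is not affine on $C$.
\epr

\section{Clique Reductions for Nongeneric Data}\label{sec:hard}

If all configurations are allowed and $r\ge2$, then the chordality
assumption of \cite{DPW} is necessary; compare \cite{Tan}. Indeed, place
an induced cycle of length at least four in order along a line, and place
all other nodes at one point off the line. Every $f$ that is constant
outside the cycle lies in $L(P)$. But the triangle inequality fixes all
distances on the cycle, so every $f\in M(P)$ is affine on it.

General position lies between arbitrary and generic data. In the plane,
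both extremes have polynomial time tests. We now show that the
intermediate case has none, unless ${\rm P}={\rm NP}$. Recall that
$\exists\R\supseteq{\rm NP}$ is the class of problems that reduce in
polynomial time to the existential theory of the reals.

\begin{thm}\label{thm:hard}
Fix $r\ge1$. It is $\exists\R$-hard to decide whether a graph has a
configuration in general position in $\R^r$ at which the clique reduction
is not exact.
\end{thm}
\bpr
Deciding whether a matroid of rank three is representable over $\R$ is
$\exists\R$-hard. This is a form of Mn\"ev's universality theorem, see
\cite{KMM}. We may take the matroid to be simple. Let $E$ be its ground
set, and call its flats of rank two \emph{lines}.

\emph{Construction.} Consider each ordered basis $(a,b,c)$ and each
$x\in E$ that is on neither of the lines $ab$, $ac$. Add a new point $y$
to the line $ab$, a new point $z$ to the line $ac$, and a new line
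$\{x,y,z\}$. Then, for each line, list its points and insert two new nodes
between consecutive points. Join nodes that are at most two places apart
in the list, and call the result a \emph{strip}. Finally add a set $O$ of
$r-1$ nodes, each adjacent to all other nodes. Every edge of a strip has
an inserted node as an end, and that node lies in no other strip. So the
$(r+2)$-cliques are exactly the unions of $O$ with three consecutive
nodes of a strip.

\emph{Failure gives a representation.} Let $P$ be in general position
with $M(P)\neq L(P)$. Then there is $f\in L(P)\setminus\RR(\hat P)$. The
rows of $(\hat P\;\,f)$ span $\R^{r+2}$, any $r+1$ of them are
independent, and the rows of each $(r+2)$-clique are dependent. Modulo
the rows in $O$, they give pairwise independent vectors $w_u$,
$u\notin O$, that span $\R^3$. Three consecutive vectors of a strip are
dependent, so each strip spans a plane. In particular, dependent triples
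of the matroid give dependent vectors.

Suppose that the vectors of a basis $(a,b,c)$ lie in a plane $\Pi$. Then
the strips of $ab$ and $ac$ lie in $\Pi$. For each remaining $x\in E$,
the line $\{x,y,z\}$ puts $w_x$ in $\Pi$. It follows that the strips of
all original lines, and then those of all new lines, lie in $\Pi$. This
is impossible, as the vectors span $\R^3$. So $(w_x)_{x\in E}$ represents
the matroid.

\emph{A representation gives failure.} View the representation as a set
of distinct points in the projective plane. For each new line
$\{x,y,z\}$, draw a line through $x$, and let $y,z$ be its intersections
with $ab$ and $ac$. Place the inserted nodes on their lines. At each step
all but finitely many choices keep the points distinct. We obtain vectors
$w_u=(v_u,f_u)\in\R^2\times\R$, and we choose coordinates in which the
$v_u$ are pairwise independent.

For $u\notin O$ put $q_u=(v_u,h_u)$ with $h_u\in\R^{r-1}$. For the $k$-th
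node of $O$ put $q_u=(0,e_k)$ and $f_u=0$. For almost all choices of the
$h_u$, any $r+1$ of the $q_u$ are independent. After a linear change of
coordinates, each $q_u$ has a nonzero last entry. Divide $q_u$ and $f_u$
by this entry. The $q_u$ are now the rows of $\hat P$ for some $P$ in
general position. Moreover, $f$ is affine on $O\cup\{i,j,k\}$ if and only
if $w_i,w_j,w_k$ are dependent. Thus $f\in L(P)$, but $f$ is not affine
on $T=O\cup\{a,b,c\}$, where $(a,b,c)$ is any basis.

Let $Y=P'P'^T\in\FF(P)$. The columns of $P'$ lie in $L(P)$, and
consecutive cliques along a strip share $r+1$ nodes. So on the union of
$O$ and a strip, $P'$ is an affine image of $P$. This affine map
preserves the edge lengths of an $r$-simplex, and is therefore an
isometry. Any two of $a,b,c$ lie in a common strip. Hence $\KK(Y)$ and
$\KK(PP^T)$ agree on $T\times T$. By \eqref{eq:energy}, $\zeta^TY\zeta=0$
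for $\zeta\in R_T(P)$. So every vector of $M(P)$ is affine on $T$, and
$f\notin M(P)$.
\epr

\section{Concluding Remarks}\label{sec:concl}

We have studied when the clique reduction of \cite{DKQW} reaches the
minimal face.
\begin{enumerate}
\item For generic data on the line and in the plane, the answer covers
every graph. The sufficient condition of chordality is replaced by the
necessary and sufficient condition $\lambda=\sigma$, and $\sigma-\lambda$
is the exact worst-case excess in the order of the reduced problem.

\item For $r\ge3$ we do not characterize all graphs. Lemma
\ref{lem:slater} and Theorem \ref{thm:psd} still hold, but a complete
system need not exist. At generic configurations in $\R^3$, the graph
$K_{5,5}$ has a nonzero stress and no nonzero positive semidefinite
stress \cite{BS,BDG}. We do not know whether every failure of exactness
on generic data is witnessed by some system of virtual cliques.

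\item We fixed the graph and let the positions vary freely. The open set
in Theorem \ref{thm:main} need not contain a configuration for which
$\GG$ is the graph of all pairs within a given radio range. Under that
restriction $\lambda=\sigma$ remains sufficient, and its necessity is not
addressed here.
\end{enumerate}

\begin{thebibliography}{99}\small
\bibitem{BDG} D.I. Bernstein, S. Dewar, S.J. Gortler, A. Nixon,
M. Sitharam, and L. Theran. Maximum likelihood thresholds via graph
rigidity. arXiv:2108.02185.
\bibitem{BS} G. Blekherman and R. Sinn. Maximum likelihood threshold and
generic completion rank of graphs. \emph{Discrete Comput. Geom.} 61, 2019.
\bibitem{Con} R. Connelly. Generic global rigidity. \emph{Discrete
Comput. Geom.} 33, 2005.
\bibitem{CGT} R. Connelly, S.J. Gortler, and L. Theran. Generically
globally rigid graphs have generic universally rigid frameworks.
\emph{Combinatorica} 40, 2020.
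\bibitem{CJW} R. Connelly, T. Jord\'an, and W. Whiteley. Generic global
rigidity of body-bar frameworks. \emph{J. Combin. Theory Ser. B} 103, 2013.
\bibitem{DKQW} Y. Ding, N. Krislock, J. Qian, and H. Wolkowicz. Sensor
network localization, Euclidean distance matrix completions, and graph
realization. arXiv:math/0612388, 2006.
\bibitem{DPW} D. Drusvyatskiy, G. Pataki, and H. Wolkowicz. Coordinate
shadows of semidefinite and Euclidean distance matrices. \emph{SIAM J.
Optim.} 25, 2015.
\bibitem{Gar} D. Garamv\"olgyi. Stress-linked pairs of vertices and the
generic stress matrix. arXiv preprint, 2023.
\bibitem{GHT} S.J. Gortler, A.D. Healy, and D.P. Thurston. Characterizing
generic global rigidity. \emph{Amer. J. Math.} 132, 2010.
\bibitem{JJ} B. Jackson and T. Jord\'an. Connected rigidity matroids and
unique realizations of graphs. \emph{J. Combin. Theory Ser. B} 94, 2005.
\bibitem{JJS} B. Jackson, T. Jord\'an, and Z. Szabadka. Globally linked
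pairs of vertices in equivalent realizations of graphs. \emph{Discrete
Comput. Geom.} 35, 2006.
\bibitem{JH} D.J. Jacobs and B. Hendrickson. An algorithm for
two-dimensional rigidity percolation: the pebble game. \emph{J. Comput.
Phys.} 137, 1997.
\bibitem{JT} T. Jord\'an and S. Tanigawa. Characterizing globally linked
pairs in graphs. arXiv:2603.25428, 2026.
\bibitem{KMM} E.J. Kim, A. de Mesmay, and T. Miltzow. Representing
matroids over the reals is $\exists\R$-complete. \emph{Discrete Math.
Theor. Comput. Sci.} 26, 2024.
\bibitem{KW} N. Krislock and H. Wolkowicz. Explicit sensor network
localization using semidefinite representations and facial reductions.
\emph{SIAM J. Optim.} 20, 2010.
\bibitem{LSS} L. Lov\'asz, M. Saks, and A. Schrijver. Orthogonal
representations and connectivity of graphs. \emph{Linear Algebra Appl.}
114/115, 1989.
\bibitem{Tan} S. Tanigawa. Singularity degree of the positive
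semidefinite matrix completion problem. \emph{SIAM J. Optim.} 27, 2017.
\bibitem{Tay} T.-S. Tay. Rigidity of multi-graphs I: linking rigid bodies
in $n$-space. \emph{J. Combin. Theory Ser. B} 36, 1984.
\bibitem{Whi} W. Whiteley. A matroid on hypergraphs, with applications in
scene analysis and geometry. \emph{Discrete Comput. Geom.} 4, 1989.
\end{thebibliography}
\end{document}
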